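\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[]{algorithm2e}
\usepackage{cite}

\DeclareMathOperator{\Dom}{Dom}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
The optimal rate of hybrid proximal conditional gradient methods and application to saddle-point problems with a low-dimensional block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how fast the sum of a smooth convex function and a convex function with bounded domain can be minimized by deterministic methods whose backward step is taken in a fixed semidefinite metric. If the metric has a kernel of dimension $d\geq1$, the best worst-case error after $k$ steps is of order $\min\{1/k,\,d/k^2\}$. The main part is the lower bound, which shows that the cost of the kernel persists at every accuracy. As an application, we show that saddle-point problems with a $d$-dimensional nonsmooth block and a smooth block of condition number $\kappa\geq d$ require $\widetilde\Omega(\sqrt{d\kappa})$ deterministic queries. For such methods this answers a question of Fomin and Gasnikov.
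\end{abstract}

\section{INTRODUCTION}

\noindent Let $H$ be a Hilbert space and let $P:H\to H$ be bounded, self-adjoint and positive semidefinite. For the problem
\begin{equation}\label{eq:problem}
\min_{u\in H}\ F(u):=f(u)+g(u),
\end{equation}
with $f$ smooth and $f,g$ convex, Bredies, Chenchene and Hosseini \cite{BCH} proposed to access $g$ only through the \emph{hybrid step}
\begin{equation}\label{eq:step}
v(\omega)\in\arg\min_{v\in H}\ g(v)+\tfrac12\|v\|_P^2-\langle\omega,v\rangle,
\end{equation}
where $\|v\|_P^2:=\langle v,Pv\rangle$. For invertible $P$ this is a proximal step, and for $P=0$ it is the step of the generalized conditional gradient method \cite{BLM}. In between it is a degenerate resolvent, cf.\ \cite{BCLN}, and it can be explicit when the proximal map of $g$ is not. The HPGCG method of \cite{BCH} moves from $u^k$ towards $v(Pu^k-\nabla f(u^k))$. Its authors prove the rate $o(k^{-1/3})$ and expect that it can be improved.

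Here we ask for the best rate that \emph{any} method can obtain from \eqref{eq:step}. In high dimension it is $k^{-2}$ for invertible $P$ \cite{BT,NY} and $k^{-1}$ for $P=0$ \cite{Jaggi,Lan}. For $P=0$ on $\mathbb R^d$, cutting planes converge linearly, see, e.g., \cite{HWP}. One might thus expect a finite-dimensional kernel of $P$ to cost only an additive number of steps, logarithmic in the accuracy. We show that this is false. With $d=\dim\ker P\geq1$, the normalized minimax error $\mathcal E_k(d)$ of deterministic methods satisfies
\begin{equation}\label{eq:main}
\frac{c\,\min\{k,d\}}{k^2\log^8k}\leq\mathcal E_k(d)\leq\frac{C\min\{k,d\log^2k\}}{k^2}.
\end{equation}
Hence, up to logarithms, the conditional gradient rate is optimal for the first $d$ steps. Acceleration is possible afterwards, with an unavoidable loss of a factor $d$.

The closest earlier work concerns saddle-point problems with a $d$-dimensional nonsmooth block and a smooth block with condition number $\kappa$. Up to logarithms, nesting an accelerated method inside a cutting-plane method costs $d\sqrt\kappa$ gradients, cf.\ \cite{Gladin}. Fomin and Gasnikov \cite{FG} reduced this to $d+\sqrt{d\kappa}$. They left open whether this is optimal, the known lower bound being $d+\sqrt\kappa$. Our upper bound adapts their mechanism to \eqref{eq:problem}. Our main contribution is the lower bound, which also closes their gap for deterministic methods.

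Section \ref{sec:upper} contains the method and the upper bound in \eqref{eq:main}, and Section \ref{sec:lower} the lower bound. The application to saddle-point problems is given in Section \ref{sec:saddle}.

\section{AN ACCELERATED METHOD AND ITS CONVERGENCE ANALYSIS}\label{sec:upper}

We write $H=X\times Y$ and $u=(x,y)$, where $X$ is infinite-dimensional and $\dim Y=d\in\{1,2,\dots,\infty\}$, and we let $P(x,y)=(Lx,0)$. Every $P$ with closed range of infinite dimension has this form in an equivalent norm. We assume that $f$ is convex with $L$-Lipschitz gradient, and that $g$ is proper, convex and lower semicontinuous with $\|u\|\leq D$ on $\Dom(g)$. Then \eqref{eq:problem} has a solution $u^*$. We set $F^*:=F(u^*)$ and $r(u):=F(u)-F^*$.

A \emph{call} at $\omega$ returns some minimizer $v$ in \eqref{eq:step} and the value $g(v)$. A \emph{method} chooses its calls and its output $\hat u$ deterministically from the previous answers. It has unrestricted access to $f$, and other computations are not counted. By scaling, the best worst-case bound on $r(\hat u)$ after $k$ calls has the form $LD^2\mathcal E_k(d)$. From now on $L=1$, so that $(x,y)$ is a valid answer at $\omega=(z,w)$ if and only if
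\begin{equation}\label{eq:valid}
(z-x,w)\in\partial g(x,y).
\end{equation}
In this section we also take $D=1$. The letters $c,C$ denote positive absolute constants.

\subsection{The algorithm}

For large $d$ we use the iteration $u^0=v^0=v(-\nabla f(0))$,
\begin{equation}\label{eq:simple}
\begin{aligned}
v^{k+1}&=v(Pv^k-\nabla f(u^k)),\\
u^{k+1}&=u^k+\tfrac{2}{k+2}(v^{k+1}-u^k).
\end{aligned}
\end{equation}
In contrast to HPGCG, its proximal term is centered at $v^k$.

For finite $d$ we can also give $f$ its own copy $y'$ of $y$ and attach a multiplier $p\in Y$ to the constraint $y'=y$. Let
\begin{equation*}
g_p(x,y'):=\min_{y\in Y}\ g(x,y)+\langle p,y'-y\rangle
\end{equation*}
for $\|y'\|\leq1$, and $g_p(x,y'):=+\infty$ otherwise. The proximal point $(x,y')$ of $g_p$ at $(z,z')$ costs one call: $(x,y)=v(z,p)$, and $y'$ is the projection of $z'-p$ onto the unit ball.

A \emph{run} from $\zeta^0\in H$ consists of $m$ FISTA steps \cite{BT} for $f+g_p$. With $t_0=0$, $t_{i+1}^2-t_{i+1}=t_i^2$, $t_{i+1}\geq1$ and $a^0=\zeta^0$, they read
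\begin{align*}
b^i&=(1-t_{i+1}^{-1})a^i+t_{i+1}^{-1}\zeta^i,\\
a^{i+1}&=\operatorname{prox}_{g_p}(b^i-\nabla f(b^i)),\\
\zeta^{i+1}&=\zeta^i+t_{i+1}(a^{i+1}-b^i).
\end{align*}
If $a^m=(x,y')$ and $v=(x,y)$ is the last answer, the run returns $\zeta^m$, $v$ and the affine function
\begin{equation*}
\mathcal L(p'):=f(x,y')+g(v)+\langle p',y'-y\rangle .
\end{equation*}
Let $K_0\subset Y$ be the unit ball centered at $-\nabla_yf(0)$. Algorithm \ref{alg} follows the principle of \cite{FG}: a short run either cuts the set of multipliers or brings the starting point closer to $u^*$. The output is recovered as in \cite{NOR}.

\begin{algorithm}[t]
\SetAlgoLined
\KwData{$\eta\leq\frac14$ and $u,U$ with $F(u)\leq U\leq F^*+4\eta$}
\textbf{Initialize}: $n=\lceil3d\log(8/\eta)\rceil$, $m=\lceil\sqrt{2/(n\eta)}\rceil$, $\zeta=0$, $K=K_0$\\
\While{fewer than $n$ moves and fewer than $n$ cuts were made}{
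Let $p$ be the centroid of $K$ and do a run from $\zeta$\\
\eIf{$\mathcal L(p)>U-2\eta$}{
\emph{Move}: $\zeta\leftarrow\zeta^m$}{
\emph{Cut}: store $(v,\mathcal L)$ and set $K\leftarrow\{p'\in K\mid\mathcal L(p')\geq\mathcal L(p)\}$}
}
After $n$ moves, \textbf{return} $(u,U)$\\
After $n$ cuts, \textbf{return} $(\sum_i\nu_iv_i,\,U-\eta)$, where the convex weights $\nu$ minimize $\max_{K_0}\sum_i\nu_i\mathcal L_i$
\caption{One phase of the accelerated method.}\label{alg}
\end{algorithm}

\subsection{Convergence analysis}

\begin{lemma}\label{lem:simple}
Iteration \eqref{eq:simple} satisfies $r(u^k)\leq12/(k+1)$ for $k\geq1$.
\end{lemma}
\begin{proof}
Let $s_k:=\|v^k-u^*\|_P^2\leq4$ and $\theta:=2/(k+2)$. The optimality of $v^{k+1}$ gives
\begin{equation*}
\langle\nabla f(u^k),v^{k+1}-u^*\rangle+g(v^{k+1})-g(u^*)\leq\tfrac12(s_k-s_{k+1}).
\end{equation*}
By smoothness and convexity,
\begin{equation*}
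r(u^{k+1})\leq(1-\theta)r(u^k)+\tfrac\theta2(s_k-s_{k+1})+2\theta^2.
\end{equation*}
Multiplying by $(k+1)(k+2)$ and summing, we obtain $k(k+1)r(u^k)\leq\sum_{i<k}s_i+8k\leq12k$.
\end{proof}

\begin{lemma}\label{lem:phase}
The output $(u^+,U^+)$ of Algorithm \ref{alg} satisfies $F(u^+)\leq U^+\leq F^*+3\eta$.
\end{lemma}
\begin{proof}
Let $F_p:=f+g_p$. Then $F_p(u^*)\leq F^*$ and $F_p(a^m)=\mathcal L(p)$. We use the forward--backward inequality
\begin{equation*}
F_p(a^{i+1})\leq F_p(a)+\tfrac12\|b^i-a\|^2-\tfrac12\|a^{i+1}-a\|^2
\end{equation*}
at $a=(1-t_{i+1}^{-1})a^i+t_{i+1}^{-1}u^*$, multiply by $2t_{i+1}^2$ and sum. By convexity of $F_p$, this gives
\begin{equation*}
2t_m^2(\mathcal L(p)-F^*)+\|\zeta^m-u^*\|^2\leq\|\zeta^0-u^*\|^2 .
\end{equation*}
Recall that $t_m\geq m/2$. If $U\geq F^*+3\eta$, each move therefore decreases $\|\zeta-u^*\|^2\leq1$ by more than $1/n$. Thus, $n$ moves can only occur if $U<F^*+3\eta$.

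Suppose now that $n$ cuts occur. We claim that $\max_{K_0}\min_i\mathcal L_i\leq U-\eta$. If this fails at $\tilde p\in K_0$, no $\mathcal L_i$ is constant. Since each $\mathcal L_i$ is $2$-Lipschitz, the set $\tilde p+\frac\eta4(K_0-\tilde p)$ survives all cuts. A cut through the centroid keeps at most a fraction $1-1/e$ of the volume \cite{Grunbaum}. Hence $(\eta/4)^d\leq e^{-n/3}$, which contradicts the choice of $n$.

By the minimax theorem, $\sum_i\nu_i\mathcal L_i\leq U-\eta$ on $K_0$. Write $u^+=(\bar x,\bar y)$ and $\bar y'=\sum_i\nu_iy_i'$. For $p=-\nabla_yf(u^+)\in K_0$, convexity gives
\begin{equation*}
F(u^+)\leq f(\bar x,\bar y')+\langle p,\bar y'-\bar y\rangle+g(u^+)\leq\sum_i\nu_i\mathcal L_i(p),
\end{equation*}
and the claim follows.
\end{proof}

\begin{thm}\label{thm:upper}
For all $k\geq2$,
\begin{equation*}
\mathcal E_k(d)\leq\min\Big\{\frac{12}{k},\ \frac{Cd\log^2k}{k^2}\Big\}.
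\end{equation*}
This is attained with $O(k)$ evaluations of $f$ and $\nabla f$.
\end{thm}
\begin{proof}
The first bound follows from Lemma \ref{lem:simple}. For the second, note that $r(u^0)\leq\frac12\|u^0\|^2+\frac12\|u^*\|_P^2\leq1$. Given $\varepsilon\in(0,1)$, we start from $(u^0,F(u^0))$ and apply Algorithm \ref{alg} with $\eta=\frac14(\frac34)^i$, $i=0,1,\dots$, as long as $4\eta>\varepsilon$. A phase makes at most $2nm\leq2n+2\sqrt{2n/\eta}$ calls. By Lemma \ref{lem:phase}, accuracy $\varepsilon$ is reached after at most
\begin{equation}\label{eq:count}
Cd\log^2(2/\varepsilon)+C\sqrt{d\log(2/\varepsilon)/\varepsilon}
\end{equation}
calls. Take $\varepsilon=C'dk^{-2}\log^2k$ with a large constant $C'$. If $\varepsilon\geq1/k$, the first bound suffices. Otherwise $d\log^2k\leq k/C'$, and \eqref{eq:count} is at most $k$.
\end{proof}

\section{OPTIMALITY OF THE RATE}\label{sec:lower}

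We construct $g$ while answering the calls. As in the classical lower bounds \cite{NY,GN}, each answer reveals one new direction of $X$, and in doing so it concedes a decrease of $g$. We make this decrease useless by tilting the answer in $Y$, so that it is cancelled at a certain multiplier $p^*$. If $Y$ had enough dimensions, each tilt could be orthogonal to all earlier calls. In $\mathbb R^d$ this fails after $d$ steps, and a tilt may contradict earlier answers. The main task is to remove these contradictions by corrections whose curvature does not accumulate.

In this section $T$ is a power of two exceeding an absolute constant, $1\leq d\leq T$, and
\begin{equation}\label{eq:M}
q:=4\log_2T,\qquad M:=(48C_0)^2q^8\,T/d,
\end{equation}
where $C_0\geq2$ is the absolute constant of Lemma \ref{lem:partition}. Note that $(T+1)^{2/q}\leq2$ and $e^{-q}\leq T^{-5}$.

\subsection{Hiding a slope}

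The corrections are built from multiscale partitions of unity, a standard tool in extension problems, cf.\ \cite{LN}. We need a version in which new points do not alter the functions already defined. Given $p_0=0$, $p_1,\dots,p_T\in\mathbb R^d$ and a scale $\rho>0$, let
\begin{equation*}
\gamma_a(p):=\Big(1-\frac{\|p-p_a\|^2}{\rho^2}\Big)_+^q,\qquad
\psi_a^\rho:=\gamma_a\prod_{i<a}(1-\gamma_i).
\end{equation*}
Then $\psi_a^\rho\geq0$ depends only on $p_0,\dots,p_a$, and $\sum_a\psi_a^\rho\leq1$. Since $\gamma_l(p_l)=1$, we have
\begin{equation}\label{eq:unity}
\sum_{a\leq l}\psi_a^\rho(p_l)=1,
\end{equation}
and $\psi_a^\rho(p_l)=0$ unless $a\leq l$ and $\|p_a-p_l\|<\rho$. For an array $\beta=(\beta_{ab})_{a,b=0}^T$ with $\beta_{00}=0$, we set
\begin{equation*}
\Psi_\rho[\beta]:=\sum_{a,b}\beta_{ab}\,\psi_a^\rho\,\psi_b^{2\rho}.
\end{equation*}
Norms of arrays are entrywise, so $\|\beta\|_\infty\leq\|\beta\|_q\leq2\|\beta\|_\infty$.

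\begin{lemma}\label{lem:partition}
The function $\Psi_\rho[\beta]$ is $C^2$ and vanishes at $0$ together with its gradient. Moreover, on $\mathbb R^d$,
\begin{equation*}
|\Psi_\rho[\beta]|\leq\|\beta\|_\infty,\qquad
\|\nabla^2\Psi_\rho[\beta]\|\leq C_0q^2\rho^{-2}\|\beta\|_\infty .
\end{equation*}
\end{lemma}
\begin{proof}
Each $\psi_a^\rho$ with $a\geq1$ contains the factor $1-\gamma_0$, which vanishes to second order at $0$. Only the Hessian bound remains to be proved. Fix $p$ and let $\tau_a:=\gamma_a(p)+1/(T+1)$ and $S_a:=\sum_{i\leq a}\tau_i$. From $\gamma_a^{1-2/q}\leq\tau_a^{1-2/q}\leq2\tau_a$ we get
\begin{equation*}
\|\nabla\gamma_a\|\leq4q\tau_a/\rho,\qquad\|\nabla^2\gamma_a\|\leq8q^2\tau_a/\rho^2 .
\end{equation*}
As a polynomial in $\gamma_0,\dots,\gamma_T$, each $\psi_a^\rho$ is affine in every variable. For $b<l$, both $\sum_a|\partial_l\psi_a^\rho|$ and $\sum_a|\partial_b\partial_l\psi_a^\rho|$ are at most
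\begin{equation*}
2\prod_{i<l,\ i\neq b}(1-\gamma_i)\leq2e^{3-S_l},
\end{equation*}
and the first sum obeys the same final bound for $l=0$. Since $(1+t)e^{-t}$ is decreasing on $[0,\infty)$,
\begin{equation*}
\sum_l\tau_l(1+S_l)e^{-S_l}\leq\int_0^\infty(1+t)e^{-t}\,dt=2 .
\end{equation*}
The chain rule now gives $\sum_a\|\nabla\psi_a^\rho\|\leq Cq/\rho$ and $\sum_a\|\nabla^2\psi_a^\rho\|\leq Cq^2/\rho^2$. The product rule concludes the proof.
\end{proof}

Consider the following game, which starts from $\phi_0=0$ and $\ell_0=0$. In round $j=1,\dots,T$, an opponent chooses
\begin{itemize}
\item a point $p_j\in\mathbb R^d$ with $\|p_j\|\leq T^2$,
\item a number $\mu_j\in[0,1]$,
\item convex weights $\nu_0,\dots,\nu_{j-1}$.
\end{itemize}
Within a round, a bar denotes the average with these weights, e.g., $\bar\phi=\sum_{i<j}\nu_i\phi_i$. We set $\ell_j:=\bar\ell+\mu_j$ and reply with a function $\phi_j\in C^2(\mathbb R^d)$. The moves of the opponent are a deterministic function of the earlier replies. They need only be defined as long as these replies satisfy 1) and 2) below.

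\begin{lemma}\label{lem:hide}
Against every opponent there are replies $\phi_1,\dots,\phi_T$ and a point $p^*\in\mathbb R^d$ such that, for all $j$,
\begin{enumerate}
\item $\|\nabla^2\phi_j\|\leq1$ on $\mathbb R^d$ and $\|\nabla\phi_j(0)\|^2\leq d\ell_j$,
\item $|\phi_j-\bar\phi|\leq\mu_j^2/2$ at $p_1,\dots,p_j$, and $\phi_j=\bar\phi$ if $\mu_j=0$,
\item $\|p^*\|^2\leq M$ and $\phi_j(p^*)\leq M-2\ell_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $d<2q+6$, then $M\geq2T\geq2\ell_j$ and we take $\phi_j=0$, $p^*=0$. Let $d\geq2q+6$. We replace every $\mu_j<1/T$ by $0$. This lowers each $\ell_j$ by at most $1$, so it suffices to prove the lemma for the modified numbers, with $M-2-2\ell_j$ as the last bound in 3). Let
\begin{equation*}
\sigma:=\frac{1}{6C_0q^{7/2}},\qquad s^2:=\frac{\sigma^2d}{4q},\qquad\text{so that}\quad M=\frac{16T}{s^2}.
\end{equation*}
Let $\mathcal R$ be the set of powers of two in $[1/T,T^2]$. It has $3\log_2T+1\leq q$ elements. We describe random replies that succeed with positive probability.

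\emph{Step 1: the replies.} We maintain weights $\alpha_j\in\mathbb R_+^T$ and arrays $\beta_j^\rho$, $\rho\in\mathcal R$. They vanish for $j=0$, and their entries with an index larger than $j$ are zero. In round $j$ we draw $\xi_j\in\mathbb R^d$ and reply with
\begin{equation*}
\phi_j:=\langle\pi_j,\cdot\rangle-\sum_{\rho\in\mathcal R}\Psi_\rho[\beta_j^\rho],\qquad\pi_j:=\sum_t\alpha_{jt}\xi_t .
\end{equation*}
Here $\alpha_j$ is $\bar\alpha$ with its $j$-th entry set to $\mu_j$, so that $\ell_j=\sum_t\alpha_{jt}$. For a dyadic interval $I\subset\{1,\dots,T\}$, we denote by $\pi_j^I$ and $\ell_j^I$ the corresponding sums over $t\in I$.

For $\xi\in\mathbb R^d$ and $a,b\leq j$, let
\begin{equation*}
B^\rho(\xi)_{ab}:=\begin{cases}
\langle\xi,p_a-p_b\rangle&\rho<T^2,\ \|p_a-p_b\|\leq3\rho,\\
\langle\xi,p_a\rangle&\rho=T^2,
\end{cases}
\end{equation*}
with all other entries zero. We set $\beta_j^\rho:=\bar\beta^\rho$ for $\rho<\mu_j$, and
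\begin{equation}\label{eq:update}
\beta_j^\rho:=\Big(1-\frac{\mu_j^2}{\rho^2}\Big)\bar\beta^\rho+\mu_jB^\rho(\xi_j)\quad\text{for }\rho\geq\mu_j .
\end{equation}
Thus, old corrections are forgotten at a rate that depends on their scale.

As in constructive discrepancy theory, cf.\ \cite{LM}, $\xi_j$ is drawn from a subspace. We require that
\begin{itemize}
\item[(a)] $\xi_j\perp\xi_1+\dots+\xi_{j-1}$,
\item[(b)] $\xi_j\perp\bar\pi^I$ for every dyadic interval $I\ni j$,
\item[(c)] the derivative of $\|\cdot\|_q^2$ at $\bar\beta^\rho$ vanishes on $B^\rho(\xi_j)$ for every $\rho\in\mathcal R$.
\end{itemize}
These are $q+3\leq d/2$ homogeneous linear conditions. We add up an orthonormal basis of their solution space with independent uniform signs, and scale the sum to norm $s$. Given the past, we then have for all $v\in\mathbb R^d$
\begin{equation}\label{eq:subgauss}
\mathbb E\exp\langle\xi_j,v\rangle\leq\exp(s^2\|v\|^2/d).
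\end{equation}
We abort before replying, and set all later $\xi_t$ to zero, unless
\begin{equation}\label{eq:lip}
|\langle\xi_j,p_a-p_b\rangle|\leq\sigma\|p_a-p_b\|\quad\text{for }0\leq a,b\leq j .
\end{equation}
By \eqref{eq:subgauss}, each of these inequalities fails with probability at most $2e^{-q}$. Hence we abort with probability at most $2T^3e^{-q}$.

\emph{Step 2: proof of 1).} We show by induction that
\begin{equation}\label{eq:invariant}
\|\beta_j^\rho\|_q\leq6\sqrt q\,\sigma\rho^2=\frac{\rho^2}{C_0q^3},\qquad\|\pi_j^I\|^2\leq s^2\ell_j^I .
\end{equation}
Both inequalities are preserved under averaging. The second then follows from (b) and $\mu_j^2\leq\mu_j$. For the first, \eqref{eq:lip} gives $\|B^\rho(\xi_j)\|_q\leq6\sigma\rho$. For $q\geq2$, the function $N=\|\cdot\|_q^2$ satisfies $N(\beta+B)\leq N(\beta)+N'(\beta)B+(q-1)N(B)$, see \cite{DGVW}. Since $N'$ is homogeneous, (c) and \eqref{eq:update} yield for $\rho\geq\mu_j$
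\begin{equation*}
\|\beta_j^\rho\|_q^2\leq\Big(1-\frac{\mu_j^2}{\rho^2}\Big)36q\sigma^2\rho^4+36q\sigma^2\mu_j^2\rho^2=36q\sigma^2\rho^4 .
\end{equation*}
This proves \eqref{eq:invariant}. By Lemma \ref{lem:partition}, each scale contributes at most $1/q$ to $\|\nabla^2\phi_j\|$, and $\phi_j(0)=0$, $\nabla\phi_j(0)=\pi_j$. As $s^2\leq d$, part 1) follows.

\emph{Step 3: proof of 2).} The case $\mu_j=0$ is clear. Otherwise let $\rho_0\leq2\mu_j$ be the smallest scale with $\rho_0\geq\mu_j$. Fix $l\leq j$ and put
\begin{equation*}
m_\rho:=\sum_a\psi_a^\rho(p_l)\langle\xi_j,p_a\rangle .
\end{equation*}
If $\psi_a^\rho(p_l)\psi_b^{2\rho}(p_l)\neq0$, then $a,b\leq l$ and $\|p_a-p_b\|\leq3\rho$. By \eqref{eq:unity}, $\Psi_\rho[B^\rho(\xi_j)](p_l)$ therefore equals $m_\rho-m_{2\rho}$ for $\rho<T^2$, and $m_\rho$ for $\rho=T^2$. The sum over $\rho\geq\rho_0$ telescopes, and we obtain
\begin{align*}
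(\phi_j-\bar\phi)(p_l)&=\mu_j\big(\langle\xi_j,p_l\rangle-m_{\rho_0}\big)\\
&\quad+\sum_{\rho\geq\rho_0}\frac{\mu_j^2}{\rho^2}\Psi_\rho[\bar\beta^\rho](p_l).
\end{align*}
By \eqref{eq:unity} and \eqref{eq:lip}, $|\langle\xi_j,p_l\rangle-m_{\rho_0}|\leq\sigma\rho_0$. With \eqref{eq:invariant}, the right-hand side has absolute value at most $(2\sigma+q^{-2})\mu_j^2\leq\mu_j^2/2$.

\emph{Step 4: proof of 3).} Let $I$ and $I'$ be the left and right halves of a dyadic interval, and consider the inequality
\begin{equation}\label{eq:dyadic}
\Big\langle\pi_j^I,\sum_{t\in I'}\xi_t\Big\rangle\geq-s^2\Big(\frac{\ell_j^I}{q}+\frac{q^2|I|}{d}\Big).
\end{equation}
For $j\leq\max I$, the pair $(\pi_j^I,\ell_j^I)$ is fixed before the rounds in $I'$. By \eqref{eq:invariant}, the square of the right-hand side is at least $4qs^2|I|\,\|\pi_j^I\|^2/d$. Iterating \eqref{eq:subgauss} and using Markov's inequality, we see that \eqref{eq:dyadic} fails with probability at most $e^{-q}$. There are at most $T^2$ such pairs $(I,j)$, and $(2T^3+T^2)e^{-q}<1$. We can thus fix an outcome in which we never abort and all these inequalities hold.

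For $j>\max I$, the pair $(\pi_j^I,\ell_j^I)$ is a convex combination of the pairs with index at most $\max I$. Since \eqref{eq:dyadic} is affine in this pair, it holds for every $j$.

Let $\Sigma:=\xi_1+\dots+\xi_T$. Each pair of indices $t<t'$ belongs to exactly one of the sets $I\times I'$. Using (a), and summing \eqref{eq:dyadic} over the $q/4$ dyadic levels, we get
\begin{align*}
\langle\pi_j,\Sigma\rangle&=s^2\ell_j+\sum_{(I,I')}\Big\langle\pi_j^I,\sum_{t\in I'}\xi_t\Big\rangle\\
&\geq\frac{s^2}{4}\Big(3\ell_j-\frac{q^3T}{d}\Big).
\end{align*}
Let $p^*:=-4\Sigma/s^2$. By (a), $\|p^*\|^2=16T/s^2=M$. Finally, by Step 2,
\begin{equation*}
\phi_j(p^*)\leq\langle\pi_j,p^*\rangle+\frac M2\leq\frac{q^3T}{d}+\frac M2-3\ell_j,
\end{equation*}
which is at most $M-2-2\ell_j$.
\end{proof}

\subsection{The hard instance}

Let $R:=4M\sqrt{T+1}$, and let $B_X$ and $B_Y$ be the closed balls of radius $R$ around the origin in $X$ and $Y=\mathbb R^d$. The next lemma only needs $\dim X\geq2T+2$.

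\begin{lemma}\label{lem:instance}
Consider a deterministic procedure that makes $T$ calls and then outputs $\hat x\in X$. There are a proper, convex, lower semicontinuous $g$ with $\Dom(g)\subset B_X\times B_Y$ and valid answers to the calls such that
\begin{enumerate}
\item $g(x^\circ,0)\leq-4M$ for some $x^\circ\in B_X$,
\item for some unit vector $e\perp\hat x$ and some $p^*$ with $\|p^*\|^2\leq M$,
\begin{equation*}
g(x,y)\geq\langle e,x\rangle+\langle p^*,y\rangle-\tfrac52M\quad\text{on }H.
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that no call is repeated. After the $j$-th call $(z_j,w_j)$ we choose a unit vector $e_j\in X$ orthogonal to $z_1,\dots,z_j$ and to $e_1,\dots,e_{j-1}$. At the end we choose a unit vector $e_{T+1}$ orthogonal to all $z_j$, all earlier $e_j$, and $\hat x$. Put $e_0:=0$, let $\Delta$ be the probability simplex on $\{0,\dots,T+1\}$, and write $E\lambda:=\sum_l\lambda_le_l$.

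We will construct convex functions
\begin{equation*}
Q_j(\lambda,p)=\langle A_j,\lambda\rangle+V_j(p),\qquad j=0,\dots,T,
\end{equation*}
on $\Delta\times\mathbb R^d$ and let $g$ be the sum of the indicator function of $B_X\times B_Y$ and
\begin{equation}\label{eq:G}
G(x,y):=\sup_{\lambda\in\Delta,\,p}\ \langle E\lambda,x\rangle+\langle p,y\rangle-\max_jQ_j(\lambda,p).
\end{equation}
The construction acts as the opponent in Lemma \ref{lem:hide}. With $\chi(p):=(1-\|p\|^2/(100M))_+^2$ and numbers $h_j\geq\ell_j$, we will have
\begin{equation}\label{eq:V}
V_j=\tfrac32\|\cdot\|^2+\phi_j-4(h_j-\ell_j)\chi .
\end{equation}
We start from $h_0=0$ and $A_0=(4M,0,\dots,0)$, and maintain
\begin{equation}\label{eq:A}
\begin{gathered}
h_j\leq3M,\qquad A_{j,0}\leq4M,\\
A_{j,l}=A_{j,0}-4M+2h_j\quad\text{for }l>j .
\end{gathered}
\end{equation}
The gradient of $\chi$ is $8/(100M)$-Lipschitz. By \eqref{eq:A} and part 1) of Lemma \ref{lem:hide}, $V_j$ is thus $1$-strongly convex, $\nabla V_j$ is $5$-Lipschitz, and $\|\nabla V_j(0)\|\leq\sqrt{3MT}$. In particular,
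\begin{equation}\label{eq:near}
\|\nabla V_j(p)\|<R\quad\text{if }\|p\|\leq10\sqrt M .
\end{equation}

\emph{Step 1: answering call $j$.} Let $\Gamma(z):=\max_{x\in B_X}\langle x,z\rangle-\frac12\|x\|^2$, whose gradient is the projection onto $B_X$. Let $(\lambda^j,p_j)$ minimize the coercive convex function
\begin{equation*}
\max_{i<j}Q_i(\lambda,p)+\tfrac12\lambda_j^2+\Gamma(z_j-E\lambda)+R\|w_j-p\|
\end{equation*}
over $p\in\mathbb R^d$ and all $\lambda\in\Delta$ supported in $\{0,\dots,j\}$. Put
\begin{equation*}
\mu:=\lambda_j^j,\qquad x_j:=\nabla\Gamma(z_j-E\lambda^j).
\end{equation*}
The optimality conditions provide convex weights $\nu$ on the indices active in the maximum, such that the averages $\bar A$ and $\bar V$ satisfy:
\begin{itemize}
\item[(i)] $\lambda^j$ is supported on maximizers of $\langle e_l,x_j\rangle-\bar A_l-\mu\mathbf 1_{l=j}$ over $0\leq l\leq j$,
\item[(ii)] $\nabla\bar V(p_j)\in B_Y$, and $w_j-p_j$ lies in the normal cone of $B_Y$ at this point.
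\end{itemize}
All choices are made by a fixed rule. By (ii) and strong convexity, $\|p_j\|\leq2R\leq T^2$.

We call the round \emph{near} if $\|p_j\|\leq10\sqrt M$, and \emph{far} otherwise. In the game we play $p_j$ and $\nu$, with $\mu_j:=\mu$ in a near round and $\mu_j:=0$ in a far round. Given the reply $\phi_j$, we set $h_j:=\bar h+\mu$, define $V_j$ by \eqref{eq:V}, and let
\begin{equation}\label{eq:Anew}
A_{j,l}:=\bar A_l-\tfrac12\mu^2+\mu\mathbf 1_{l\geq j}+\mu\mathbf 1_{l>j}.
\end{equation}
We answer with the point $(x_j,y_j)$, where $y_j:=\nabla V_j(p_j)$, and with the value
\begin{equation}\label{eq:value}
\langle E\lambda^j,x_j\rangle+\langle p_j,y_j\rangle-Q_j(\lambda^j,p_j).
\end{equation}

The point $x_j$ is a multiple of $z_j-E\lambda^j$ by a factor in $(0,1]$. Hence
\begin{equation}\label{eq:xj}
-\mu\leq\langle e_j,x_j\rangle\leq0,\qquad\langle e_l,x_j\rangle=0\quad\text{for }l>j .
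\end{equation}
In \eqref{eq:A}, only $h_j\leq3M$ needs an argument, and only if $\mu>0$. In this case, comparing $l=j$ with $l=0$ in (i) gives $0\leq\bar A_0-\bar A_j=4M-2\bar h$. Thus $h_j\leq2M+1$. The opponent is therefore well defined, and we fix the replies and the point $p^*$ given by Lemma \ref{lem:hide}.

\emph{Step 2: later rounds respect earlier answers.} In a near round $V_j-\bar V=\phi_j-\bar\phi$. In a far round $V_j-\bar V=-4\mu\chi$, which is nonpositive and vanishes in a neighborhood of $p_j$. In both cases, by part 2) of Lemma \ref{lem:hide},
\begin{equation*}
(V_j-\bar V)(p_i)\leq\tfrac12\mu^2\ \ (i<j),\qquad(V_j-\bar V)(p_j)\geq-\tfrac12\mu^2 .
\end{equation*}
By \eqref{eq:Anew}, $\langle A_j-\bar A,\lambda^i\rangle$ equals $-\frac12\mu^2$ for $i<j$, and $\frac12\mu^2$ for $i=j$. Consequently, $Q_j\leq\bar Q$ at $(\lambda^i,p_i)$ for $i<j$, while $Q_j\geq\bar Q=\max_{i<j}Q_i$ at $(\lambda^j,p_j)$. By induction over the rounds,
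\begin{equation}\label{eq:active}
\max_{0\leq i\leq T}Q_i(\lambda^j,p_j)=Q_j(\lambda^j,p_j)\quad\text{for all }j\geq1 .
\end{equation}

\emph{Step 3: the answers are valid.} For $l>j$ we have $A_{j,l}=A_{j,j}+\mu$, so \eqref{eq:xj} gives
\begin{equation*}
\langle e_l,x_j\rangle-A_{j,l}\leq\langle e_j,x_j\rangle-A_{j,j}.
\end{equation*}
Together with (i) and the definition of $y_j$, this shows that $(\lambda^j,p_j)$ maximizes $\langle E\lambda,x_j\rangle+\langle p,y_j\rangle-Q_j(\lambda,p)$ over all of $\Delta\times\mathbb R^d$. By \eqref{eq:active}, it also attains the supremum in \eqref{eq:G}. Hence $G(x_j,y_j)$ equals \eqref{eq:value} and
\begin{equation*}
(E\lambda^j,p_j)\in\partial G(x_j,y_j).
\end{equation*}
By definition of $x_j$, the vector $z_j-E\lambda^j-x_j$ is normal to $B_X$ at $x_j$. Likewise, $y_j\in B_Y$ and $w_j-p_j$ is normal to $B_Y$ at $y_j$. In a far round this is (ii), because $y_j=\nabla\bar V(p_j)$. In a near round, \eqref{eq:near} gives $y_j\in B_Y$ and, together with (ii), $w_j=p_j$. Adding these normals to $(E\lambda^j,p_j)$ proves \eqref{eq:valid}.

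\emph{Step 4: the two estimates.} Let $x^\circ:=-4M\sum_le_l\in B_X$. Using only $Q_0$ in \eqref{eq:G}, we find
\begin{equation*}
g(x^\circ,0)\leq\sup_{\lambda\in\Delta}\ -4M(1-\lambda_0)-4M\lambda_0=-4M .
\end{equation*}
Next, let $\lambda^*$ be the vertex of $\Delta$ with index $T+1$. We have $\chi(p^*)\geq\frac12$. By \eqref{eq:V}, \eqref{eq:A} and part 3) of Lemma \ref{lem:hide},
\begin{equation*}
Q_j(\lambda^*,p^*)\leq2h_j+\tfrac32M+M-2\ell_j-2(h_j-\ell_j)=\tfrac52M
\end{equation*}
for all $j$. Inserting $(\lambda^*,p^*)$ into \eqref{eq:G} gives 2) with $e=e_{T+1}$. In particular $g$ is proper, and it is convex and lower semicontinuous by construction.
\end{proof}

\begin{thm}\label{thm:lower}
For all $k\geq2$ and $1\leq d\leq\infty$,
\begin{equation*}
\mathcal E_k(d)\geq\frac{c}{\log^8k}\,\min\Big\{\frac1k,\ \frac d{k^2}\Big\}.
\end{equation*}
This holds already for the fixed function $f(x,y)=\frac12\|y\|^2$.
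\end{thm}
\begin{proof}
Let $T\geq k$ be the smallest admissible power of two, so that $T\leq Ck$. If $d>T$, we work in a $T$-dimensional subspace of $Y$ and set $g=+\infty$ outside it. We may thus assume $d\leq T$. Apply Lemma \ref{lem:instance} to a method with output $(\hat x,\hat y)$. Then $F^*\leq-4M$, while
\begin{equation*}
F(\hat x,\hat y)\geq\tfrac12\|\hat y\|^2+\langle p^*,\hat y\rangle-\tfrac52M\geq-3M .
\end{equation*}
The instance has $L=1$ and $D^2=2R^2$. Hence
\begin{equation*}
\mathcal E_k(d)\geq\frac{M}{2R^2}=\frac{1}{32M(T+1)},
\end{equation*}
and \eqref{eq:M} gives the claim.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} remains true if each call may use $tP$ with its own $t\geq1$, as in backtracking. It suffices to replace $\frac12\|x\|^2$ by $\frac t2\|x\|^2$ in $\Gamma$, which preserves \eqref{eq:xj}. Arbitrarily small $t$ are not covered. In particular, nothing is claimed for the subclass of indicator functions $g$, for which $P$ can be rescaled at no cost. The construction adapts to the calls, so it does not cover randomized methods either.
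\end{remark}

\section{SADDLE-POINT PROBLEMS WITH A LOW-DIMENSIONAL BLOCK}\label{sec:saddle}

Learning under a few constraints, or against a few groups, leads to problems of the form
\begin{equation}\label{eq:saddle}
\min_{z\in\mathcal X}\ \max_{w\in\mathcal Y}\ \Phi(z,w),
\end{equation}
with compact convex sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^d$, $d\ll n$. Following \cite{FG}, we assume that every $\Phi(\cdot,w)$ is smooth and strongly convex, with common constants of ratio $\kappa$, and that every $\Phi(z,\cdot)$ is concave. A query returns the value of $\Phi$, its gradient in $z$, and a supergradient in $w$ of norm at most $\Lambda$. Let $B:=\Lambda\operatorname{diam}\mathcal Y$. By \cite[Theorem 1]{FG}, a duality gap of at most $\varepsilon$ is reached with
\begin{equation}\label{eq:FG}
O\big((d+\sqrt{d\kappa})\log(B/\varepsilon)\big)
\end{equation}
queries, apart from an initialization that costs $O(\sqrt\kappa)$ queries on the instances below. For $d\geq\kappa$, this matches the classical cutting-plane lower bound \cite{NY}. The next result treats the remaining range.

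\begin{thm}\label{thm:saddle}
Let $\kappa$ exceed an absolute constant, $1\leq d\leq\kappa$ and $n\geq\kappa$. There are balls $\mathcal X,\mathcal Y$ and numbers $\Lambda,\varepsilon>0$ with $B/\varepsilon\leq8\sqrt\kappa$ such that every deterministic method that guarantees a duality gap of at most $\varepsilon$ for \eqref{eq:saddle} needs at least
\begin{equation*}
c\,\sqrt{d\kappa}\,/\log^8\kappa
\end{equation*}
queries in the worst case.
\end{thm}
\begin{proof}
Let $T$ be the largest power of two not exceeding $c_1\sqrt{d\kappa}/\log^8\kappa$, with a small constant $c_1$. We use only $d':=\min\{d,T\}$ coordinates of $w$, and define $M$ and $R$ with $d'$ in place of $d$. Since $T^2/d'=\max\{T^2/d,T\}\leq c_1\kappa/\log^8\kappa$, we can choose $c_1$ such that
\begin{equation}\label{eq:kappa}
R^2/M=16M(T+1)\leq\kappa-1 .
\end{equation}
In particular $n\geq2T+2$. Let $\mathcal X$ and $\mathcal Y$ be the balls of radii $R$ and $\sqrt M$ around the origin, $\Lambda:=R$ and $\varepsilon:=M/4$. Then $B/\varepsilon=8R/\sqrt M\leq8\sqrt\kappa$. For $g$ as in Lemma \ref{lem:instance}, let
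\begin{align*}
\Phi(z,w):=\min_{x,y}\big\{&g(x,y)+\tfrac12\|x-z\|^2-\langle w,y\rangle\big\}\\
&+\frac{\|z\|^2}{2(\kappa-1)} .
\end{align*}
The minimum is concave in $w$ and is a Moreau envelope in $z$. Thus $\Phi(\cdot,w)$ has the constants $1/(\kappa-1)$ and $\kappa/(\kappa-1)$, whose ratio is $\kappa$. One call at $(z,w)$, with answer $(x,y)$, yields the value of $\Phi$, the gradient $z-x+z/(\kappa-1)$, and the supergradient $-y$ of norm at most $R$. Lemma \ref{lem:instance} therefore applies to any method that makes $T$ queries and has primal output $\hat z$.

By part 1) of that lemma and \eqref{eq:kappa},
\begin{equation*}
\max_{w\in\mathcal Y}\Phi(x^\circ,w)\leq-4M+\tfrac12M .
\end{equation*}
By part 2), and since $e\perp\hat z$,
\begin{equation*}
\Phi(\hat z,p^*)\geq\min_x\big\{\langle e,x\rangle+\tfrac12\|x-\hat z\|^2\big\}-\tfrac52M\geq-3M .
\end{equation*}
As $p^*\in\mathcal Y$, the primal error of $\hat z$, and hence the duality gap, is at least $M/2>\varepsilon$.
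\end{proof}

Thus, \eqref{eq:FG} is optimal among deterministic methods up to logarithmic factors. For instance, if $d=\sqrt\kappa$, either block alone is solved with about $\kappa^{1/2}$ queries, while the coupled problem requires about $\kappa^{3/4}$.

\end{document}
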